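# Convergence of a Sequential Quadratic Hamiltonian Method for Training Sparse Convolutional Networks with ReLU and Max-Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential quadratic Hamiltonian scheme with averaging (aSQH) is analysed for convolutional neural networks (CNNs) with nonsmooth layers and $L^0$-based regularization. The convergence theorem of Hofmann and Borzì for their bSQH scheme assumes differentiable layers and a locally Lipschitz regularizer, and it concerns accumulation points only. It is shown that its conclusion fails for ReLU networks, and that averaging Hamiltonians after a rejected step repairs the method.

For definable data, every bounded full-batch aSQH sequence identifies its support in finitely many iterations, has finite length, and converges to a solution of a nonsmooth maximum principle. For ReLU and max-pooling networks the convergence is linear under quadratic growth, and also for almost every linear perturbation of the unconstrained problem. The main tool is a Kurdyka–Łojasiewicz inequality for averaged Hamiltonians, which requires neither weak convexity nor Clarke regularity.

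## 1. Introduction

A neural network can be read as a controlled dynamical system whose controls are the trainable parameters. This view leads to training methods based on the Pontryagin maximum principle (PMP), in which forward and backward sweeps are followed by the layerwise maximization of a Hamiltonian [20]. The sequential quadratic Hamiltonian (SQH) method [9] stabilizes this process by an adaptive quadratic penalty. Hofmann and Borzì [13] developed a batch version for CNNs, called bSQH, whose update is explicit even for an $L^0$ regularizer.

Their main result [13, Theorem 7.4] states that the accumulation points of a bounded bSQH sequence are Clarke stationary. It requires continuously differentiable layers, a locally Lipschitz regularizer, and asymptotically exact maximization of the full-batch Hamiltonian. It thus excludes the $L^0$ penalty, ReLU activations and max-pooling, all of which occur in their medical imaging experiment. The authors expect that differentiability can be weakened to Lipschitz continuity.

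For a smooth loss, the Kurdyka–Łojasiewicz (KL) theory of proximal gradient methods already gives convergence of the whole sequence with lower semicontinuous regularizers [4, 14]. A ReLU loss, however, has both convex and concave kinks. The convergence theorem of Noll [22] for descent methods needs a strict standard model, which excludes convex kinks. The analysis of bundle methods by Atenas et al. [3] needs weak convexity, which excludes concave kinks. For general Lipschitz functions, the classical theory of bundle methods [16, 21] gives stationarity of accumulation points. Another route is to keep the kinks inside a piecewise affine subproblem [15].

Two recent results are closest to ours. Lai and Song [19] prove convergence of bounded subgradient sequences with steps of order $1/k$, for Lipschitz functions definable in a polynomially bounded structure. Such sequences need not be monotone or of finite length. Davis and Jiang [12] obtain local nearly linear convergence near minimizers with quadratic growth and a smooth substructure; see also [17]. Neither result admits a discontinuous regularizer.

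In this work we remove the differentiability assumption, admit the $L^0$ penalty, and prove finite length of the whole sequence, with rates. To our knowledge, finite length has not been established for an implementable descent method on general definable Lipschitz functions, even without a regularizer. The averaging of gradients and the locality measure in our scheme come from bundle methods [16, 21, 24]. The random sampling along a segment follows [11, 25]. The main new ingredient is the inequality of Theorem 6.1.

In the next section we formulate the learning problem, and Section 3 lists the assumptions. Section 4 states a maximum principle for nonsmooth networks. In Section 5 we show that bSQH can converge to nonstationary points, and we introduce the aSQH scheme. Section 6 contains the KL inequality, and Section 7 the main result, Theorem 7.2. We work in the full-batch mode with exact maximization, where the accuracy hypothesis of [13] holds automatically. Mini-batches of fixed size are not covered.

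## 2. The supervised learning problem for nonsmooth CNNs

Let $x_l$ collect the feature maps of all training samples at layer $l$, with $x_0$ given. We write the network as
$$x_{l+1}=\Lambda_l(x_l,u_l):=\mathcal A_l(x_l)+\mathcal F_l(x_l)u_l,\qquad l=0,\dots,L-1 .$$
As in [13, Section 6], this control-affine form is obtained by moving each activation, pooling or normalization into the following layer. Skip connections are carried along in the state.

With $u=(u_l)_l\in\mathbb R^n$ and $U_{ad}=U_0\times\dots\times U_{L-1}$, the learning problem is
$$\min_{u\in U_{ad}}J(u):=f(u)+R(u),\qquad f(u):=\Phi(x_L(u)),\qquad R(u):=\sum_{l=0}^{L-1}R_l(u_l).$$
The regularization weight is included in $R$. The backward sweep computes adjoint variables $p(u)=(p_l(u))_l$ from
$$p_L=-\nabla\Phi(x_L),\qquad p_l=\partial_x\Lambda_l(x_l,u_l)^Tp_{l+1}.$$
At kinks it uses the usual conventions of automatic differentiation, such as $\mathrm{ReLU}'(0)=0$.

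## 3. Preliminaries and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $C$ for a generic positive constant. The Clarke subdifferential $\partial^Cf(u)$ is the convex hull of the limits of $\nabla f(y)$ as $y\to u$. Any null set of points $y$ may be omitted here, and $\partial^Cf$ is upper semicontinuous [10, Theorem 2.5.1 and Proposition 2.1.5].

"Definable" refers to a fixed o-minimal structure on the real field. We use the following facts [23, Section 4].

- *Monotonicity.* A definable function on $(0,1)$ is $C^1$, monotone and of constant sign on some interval $(0,\bar r)$.
- *Choice.* A definable family of nonempty sets has a definable selection.
- *Cells.* For each $k$, a definable set is a finite union of $C^k$ manifolds.
- *Growth.* If the structure is polynomially bounded, a definable function that tends to $0$ as $r\downarrow0$ is $O(r^\gamma)$ for some $\gamma>0$.

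We call a continuous function *piecewise smooth* if at each point it agrees with one of finitely many $C^\infty$ functions on $\mathbb R^n$, its pieces, whose restrictions to balls are definable.

Our assumptions are as follows.

**A1.** The maps $\mathcal A_l$, $\mathcal F_l$ and $\Phi$ are locally Lipschitz, and $p(\cdot)$ is locally bounded. On a set $\Omega\subset\mathbb R^n$ of full measure, $f$ is differentiable and $\nabla_{u_l}f(y)=-\mathcal F_l(x_l(y))^Tp_{l+1}(y)$.

**A2.** We have $R_l=\varphi_l+c\|\cdot\|_0$, where $c\ge0$ and $\varphi_l\ge0$ is finite and convex. Each $U_l$ is nonempty, closed and convex. If $c>0$, setting an entry of a point of $U_l$ to zero gives a point of $U_l$.

**A3.** The set $U_{ad}$ is definable, and so are the restrictions of $f$ and $\varphi(u):=\sum_l\varphi_l(u_l)$ to every ball.

**A4.** The loss $f$ is piecewise smooth.

Assumption A2 covers both regularizers of [13], as well as max-norm constraints. Assumptions A1, A3 and A4 hold for networks built from convolutions, ReLU, $\tanh$, max- or average-pooling, and batch normalization with a positive stabilizing constant, under squared or cross-entropy loss. Indeed, A1 follows from [8]. Assumption A3 holds in the polynomially bounded structure of globally subanalytic sets. The pieces in A4 arise by freezing the argument selected by each maximum.

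Finally, let $I(u)$ be the support of $u$ if $c>0$, and let $I(u)=\{1,\dots,n\}$ if $c=0$. We put
$$F:=f+\varphi,\qquad X_S:=\{w\in U_{ad}: w_i=0\text{ for } i\notin S\}.$$
On $X_S$ we have $R(w)\le\varphi(w)+c|S|$, with equality if $I(w)=S$.

## 4. The maximum principle for nonsmooth CNNs

The augmented Hamiltonian of layer $l$ is
$$\mathcal H_{l,\epsilon}(x,p,w,u):=p\cdot\Lambda_l(x,w)-R_l(w)-\tfrac\epsilon2\|w-u\|^2 .$$
Let $\mathcal P(\bar u)$ be the convex hull of the limits of $p(y)$ as $y\to\bar u$ in $\Omega$. We say that $\bar u\in U_{ad}$ *satisfies the maximum principle with weight* $\epsilon\ge0$ if, for some $\bar p\in\mathcal P(\bar u)$,
$$\bar u_l\in\operatorname*{arg\,max}_{w\in U_l}\ \mathcal H_{l,\epsilon}(x_l(\bar u),\bar p_{l+1},w,\bar u_l),\qquad l=0,\dots,L-1. \tag{4.1}$$
By A1, this is equivalent to the existence of $\bar g\in\partial^Cf(\bar u)$ with
$$R(w)+\langle\bar g,w-\bar u\rangle+\tfrac\epsilon2\|w-\bar u\|^2\ge R(\bar u)\qquad\text{for all }w\in U_{ad}. \tag{4.2}$$

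The property persists when $\epsilon$ is increased. If $c=0$, convexity shows that it holds with $\epsilon=0$ as soon as it holds with some weight. For $C^1$ data we have $\mathcal P(\bar u)=\{p(\bar u)\}$, and (4.1) with $\epsilon=0$ is the discrete PMP of [13].

**Proposition 4.1.** *Under A1–A2, every local minimizer $\bar u$ of $J$ on $U_{ad}$ satisfies the maximum principle with some weight.*

*Proof.* Let $S=I(\bar u)$. Then $\bar u$ is a local minimizer of $F$ on $X_S$. By Clarke's necessary condition and sum rule [10], there is $\bar g\in\partial^Cf(\bar u)$ such that $\bar u$ minimizes the convex function $\langle\bar g,\cdot\rangle+\varphi$ on $X_S$. This settles the case $c=0$.

If $c>0$, points of $X_S$ near $\bar u$ have $|S|$ nonzero entries, and the other nearby points of $U_{ad}$ have more. Hence $\bar u$ is a local minimizer of $\langle\bar g,\cdot\rangle+R$ on $U_{ad}$. Since $R\ge0$, a large quadratic term makes it a global minimizer. ∎

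Below we prove (4.2) using, from A1, only that $f$ is locally Lipschitz and that its gradient is available almost everywhere. Any locally Lipschitz regularizer can therefore be added to $f$. With $R=0$ and $U_{ad}=\mathbb R^n$, condition (4.2) then reads $0\in\partial^CJ(\bar u)$, which gives the stationarity asserted in [13, Theorem 7.4].

## 5. Training based on averaged Hamiltonians

The bSQH scheme maximizes the augmented Hamiltonians, starting from a guess $\hat\epsilon_k$ for the weight. It multiplies the weight by $\mu>1$ until the maximizer $w$ satisfies
$$J(w)-J(u)\le-\eta\|w-u\|^2. \tag{5.1}$$
The next guess is either $\zeta\epsilon_k$ or an average of at most $\omega+1$ recent weights, including $\epsilon_k$. Both rules of [13] thus give $\epsilon_{k+1}\ge\epsilon_k/\kappa$, where $\kappa=\max\{1/\zeta,\omega+1\}$.

Gradient methods with other line searches are known to stall at kinks [2, 24]. The same happens here for every choice of the hyperparameters.

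**Proposition 5.1.** *Fix the hyperparameters of bSQH and either rule. Let $R=0$, $U_{ad}=\mathbb R^2$, $A=\kappa+1$ and $\gamma=1/(3\kappa)$. Consider the convex loss, a sum of four ReLU units,*
$$f(a,b)=h(a)+\gamma|b|,\qquad h(a)=\max\{a,-Aa\}.$$
*For almost every starting point in a nonempty open set, full-batch bSQH with exact maximization visits only points of differentiability and converges to a point that is not Clarke stationary.*

*Proof.* The iteration is gradient descent with steps $s_k=1/\epsilon_k$, and $s_{k+1}\le\kappa s_k$. All possible steps lie in a countable set. Hence $a_k\ne0$ throughout, unless $a_0$ belongs to a countable set, which we exclude. While $b_k>0$, the loss is affine near the iterate, so the line search ends.

Put $\Delta_k=h(a_k)-h(a_{k+1})$. Since $f$ decreases, $\Delta_k\ge-\gamma^2s_k$. Call step $k$ *good* if $\Delta_k\ge s_k$. A step that preserves the sign of $a_k$ is good. If $a_k<0<a_{k+1}$ and $a_{k+2}<0$, then $a_{k+1}<s_{k+1}\le\kappa s_k$, and
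$$\Delta_k=A^2s_k-(A+1)a_{k+1}\ge s_k .$$
So one of any three consecutive steps is good. For $T_m=\sum_{k\le m}s_k$ it follows that
$$T_m\le s_0+s_1+3\kappa^2\sum_{k\le m\text{ good}}s_k\le\frac{1+\kappa}{\hat\epsilon_0}+3\kappa^2\big(h(a_0)+\gamma^2T_m\big).$$
Thus $T_m\le T:=\frac32\big((1+\kappa)/\hat\epsilon_0+3\kappa^2h(a_0)\big)$. If $b_0>\gamma T$, induction gives $b_k\ge b_0-\gamma T>0$ for all $k$. The iterates converge because the steps are summable. At the limit, every subgradient has second component $\gamma$. ∎

The method must therefore be changed. At a point $y$ where $f$ is differentiable, define
$$\alpha(u,y):=f(u)-f(y)-\langle\nabla f(y),u-y\rangle,\qquad \beta(u,y):=|\alpha(u,y)|+\tfrac{\underline\epsilon}2\|u-y\|^2,$$
where $\underline\epsilon>0$ is fixed. We call $(\nabla f(y),\beta(u,y))$ the *cut* at $y$. For a closed ball $K$, let $\mathcal C_K(u)$ be the convex hull of the cuts at points of $K$.

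Averaging cuts taken in $\Omega$ amounts to averaging the Hamiltonians of the corresponding sweeps. If $(g,\beta)$ is the averaged cut, the averaged augmented Hamiltonians add up, apart from a constant, to
$$-\langle g,w\rangle-R(w)-\tfrac\epsilon2\|w-u\|^2. \tag{5.2}$$
This function is maximized layer by layer. For the regularizers of [13], the maximizer is given by the same thresholding formulas as in bSQH.

**Algorithm 1 (aSQH).** Choose $u^{(0)}\in U_{ad}$, $\hat\epsilon_0\ge\underline\epsilon$, $\mu>1$ and $\eta>0$. At iteration $k$, set $u=u^{(k)}$ and $\epsilon=\hat\epsilon_k$. Let $(g,\beta)$ be the cut at any $y\in\Omega$ with $\|y-u\|\le1$.

1. Compute a maximizer $w$ of (5.2) on $U_{ad}$, and set $d=w-u$.
2. If $I(w)=I(u)$, go to Step 3. Otherwise go to Step 5 if (5.1) holds. If it fails, replace $\epsilon$ by $\mu\epsilon$ and return to Step 1.
3. Set $v=\beta+\varphi(u)-\varphi(w)-\langle g,d\rangle-\frac\epsilon2\|d\|^2$. If $J(w)-J(u)\le-v/4$, go to Step 5.
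4. Find $y\in\Omega$ with $\|y-u\|\le\|d\|+1$ whose cut $(g',\beta')$ satisfies
$$\beta'+\varphi(u)-\varphi(w)-\langle g',d\rangle-\tfrac\epsilon2\|d\|^2\le v/2. \tag{5.3}$$
Set $\tau=\min\{1,\epsilon v/(2\|g'-g\|^2)\}$, with $\tau=1$ if $g'=g$. Replace $(g,\beta)$ by $(1-\tau)(g,\beta)+\tau(g',\beta')$ and return to Step 1.
5. Set $u^{(k+1)}=w$ and $\epsilon_k=\epsilon$. Choose any $\hat\epsilon_{k+1}\in[\underline\epsilon,\max_{i\le k}\epsilon_i]$.

Both rules of [13], truncated below at $\underline\epsilon$, are admissible in Step 5. Only one averaged cut is stored, and no quadratic program is solved.

For $u\in X_S$, define the Hamiltonian gap
$$V^S_\epsilon(u,g):=\max_{w\in X_S}\Big\{\varphi(u)-\varphi(w)-\langle g,w-u\rangle-\tfrac\epsilon2\|w-u\|^2\Big\}.$$
It is nonincreasing in $\epsilon$. By strong concavity, its maximizer $w$ is unique and
$$V^S_\epsilon(u,g)\ge\tfrac\epsilon2\|w-u\|^2. \tag{5.4}$$

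**Lemma 5.2.** *Let A1–A2 hold and let $S=I(u)$. In Step 3, $v=\beta+V^S_\epsilon(u,g)\ge\frac\epsilon2\|d\|^2$. If Step 4 is reached, then $v>0$, and the new pair satisfies $\beta+V^S_\epsilon(u,g)\le(1-\tau/4)v$.*

*Proof.* In Step 3 we have $I(w)=S$, so $w$ is also the maximizer defining $V^S_\epsilon(u,g)$. This proves the first claim. If $v=0$, then $w=u$ and the trial is accepted.

As a function of $-g$, the gap is the conjugate of an $\epsilon$-strongly convex function. Its gradient with respect to $g$ is therefore $-d$ and is $1/\epsilon$-Lipschitz. Hence the new value is at most
$$v+\tau\big(\beta'-\beta-\langle g'-g,d\rangle\big)+\frac{\tau^2}{2\epsilon}\|g'-g\|^2 .$$
The bracket is at most $-v/2$ by (5.3), and the last term is at most $\tau v/4$. ∎

The point in Step 4 is found as follows. Put
$$m=\varphi(w)-\varphi(u)+v/4,\qquad h(s)=f(u+sd)-f(u)+sm .$$
The rejection in Step 3 means that $h(0)=0<h(1)$. Bisection, which uses only forward sweeps, gives intervals $[a_j,b_j]\subset[0,1]$ of length $2^{-j}$ with $h(a_j)\le0<h(b_j)$. At stage $j$ we test $y_j=u+s_jd+z_j$. Here $s_j$ is uniform on $[a_j,b_j]$, $z_j$ is uniform in the ball of radius $4^{-j}$, and all draws are independent.

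**Lemma 5.3.** *Under A1–A2, almost surely all $y_j$ lie in $\Omega$, and one of them satisfies (5.3).*

*Proof.* The first claim holds because $y_j$ has a density. Let $G$ be a Lipschitz constant of $f$ on the ball of radius $\|d\|+2$ around $u$, and put $\sigma_j=\langle\nabla f(y_j),d\rangle+m$. By Fubini's theorem,
$$\mathbb E\sigma_j=2^j\,\mathbb E\big[f(u+b_jd+z_j)-f(u+a_jd+z_j)\big]+m\ge2^j\big(h(b_j)-h(a_j)\big)-2G2^{-j}.$$
Thus $\mathbb E\sigma_j\ge-v/32$ for large $j$. Since the $\sigma_j$ are uniformly bounded, the independent events $\{\sigma_j\ge-v/16\}$ have probabilities bounded away from zero for large $j$. Almost surely, infinitely many of them occur.

We have $h(s_j)\to0$, and so
$$\alpha(u,y_j)=s_j\sigma_j-h(s_j)+O(4^{-j})=s_j\sigma_j+o(1).$$
Since $\underline\epsilon\le\epsilon$, this gives $\beta(u,y_j)\le|\sigma_j|+\frac\epsilon2\|d\|^2+o(1)$. The left-hand side of (5.3) is therefore at most $v/4+|\sigma_j|-\sigma_j+o(1)$. On the above events, this is at most $3v/8+o(1)$. ∎

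Randomness plays no further role. The results below hold for every choice of points satisfying (5.3).

## 6. A Kurdyka–Łojasiewicz inequality for averaged Hamiltonians

The nonsmooth KL inequality [7] bounds subgradients at a single point from below. An averaged gradient can be much smaller than every subgradient at $u$, so a different inequality is needed.

In this section we fix $X=X_S$, a closed ball $K$ and $\epsilon>0$. By Carathéodory's theorem, each $(g,\beta)\in\mathcal C_K(u)$ is a convex combination of $N=n+2$ cuts $(g_i,\beta_i)$, taken at points $y_i\in K$ with weights $\lambda_i$. For $u\in X\cap K$, we call $(u,\lambda,y_1,\dots,y_N)$ a *configuration*. Its *residual* is
$$v:=\beta+V^S_\epsilon(u,g).$$
Under A3, the configurations form a bounded definable set on which $v$ is definable.

**Theorem 6.1.** *Let A1–A3 hold and let $F^*\in\mathbb R$. There are $\bar r>0$ and a continuous, increasing, concave function $\psi$ on $[0,\bar r)$, of class $C^1$ on $(0,\bar r)$ and with $\psi(0)=0$, such that*
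$$\psi'\big(F(u)-F^*\big)\sqrt v\ge1 \tag{6.1}$$
*for every configuration with $0<F(u)-F^*<\bar r$. In a polynomially bounded structure one can take $\psi(r)=Cr^{1-\theta}$ with $\theta\in(\frac12,1)$.*

*Proof.* Following Kurdyka [18], we study a curve of nearly worst points. If the positive values of $F-F^*$ on $X\cap K$ stay away from zero, there is nothing to prove. Otherwise they contain an interval $(0,\bar r)$. Let $\chi(r)$ be the infimum of $\sqrt v$ over the configurations with $F(u)=F^*+r$. By definable choice, we select at each level $r$ a configuration with $\sqrt{v(r)}\le\chi(r)+r$.

Write $\alpha_i=\alpha(u,y_i)$. Let $w$ be the maximizer defining $V^S_\epsilon(u,g)$, and put $d=w-u$. We treat the regularizer as one more cut, by setting
$$\lambda_0=1,\quad y_0=w,\quad g_0=-g-\epsilon d,\quad \alpha_0=\varphi(u)-\varphi(w)-\langle g_0,u-w\rangle .$$
Then $\alpha_0=V^S_\epsilon(u,g)-\frac\epsilon2\|d\|^2\in[0,v]$. By (5.4), the definition of $\beta$ and $\lambda_i\le\sqrt{\lambda_i}$,
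$$\|g+g_0\|\le C\sqrt v,\qquad \lambda_i\|u-y_i\|\le C\sqrt v,\qquad \lambda_i\sqrt{|\alpha_i|}\le\sqrt v\qquad(0\le i\le N). \tag{6.2}$$

All these quantities are bounded definable functions of $r$. After reducing $\bar r$, their coordinates, $\varphi(u)$, $\varphi(w)$ and the functions $\sqrt{|\alpha_i|}$ are $C^1$, monotone and of constant sign. A dot denotes $d/dr$.

For $i\ge1$, $f$ is differentiable at $y_i$, so $\frac d{dr}f(y_i)=\langle g_i,\dot y_i\rangle$. We also have $\frac d{dr}\varphi(y_0)=\langle g_0,\dot y_0\rangle$, because the function
$$t\mapsto\varphi(w(t))+\langle g(r),w(t)\rangle+\tfrac\epsilon2\|w(t)-u(r)\|^2$$
is minimal at $t=r$. Now differentiate the identities
$$f(u)=f(y_i)+\langle g_i,u-y_i\rangle+\alpha_i,\qquad \varphi(u)=\varphi(y_0)+\langle g_0,u-y_0\rangle+\alpha_0 .$$
The terms containing $\dot y_i$ cancel. Multiplying the differentiated identities by $\lambda_i$ and adding them gives
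$$1=\frac d{dr}F(u)=\langle g+g_0,\dot u\rangle+\sum_{i=0}^N\lambda_i\big(\langle\dot g_i,u-y_i\rangle+\dot\alpha_i\big).$$
Since $|\dot\alpha_i|=2\sqrt{|\alpha_i|}\,\big|\frac d{dr}\sqrt{|\alpha_i|}\big|$, the bounds (6.2) yield
$$1\le\sqrt{v(r)}\,M(r),\qquad M:=C\Big(\|\dot u\|+\sum_{i=0}^N\Big(\|\dot g_i\|+\Big|\frac d{dr}\sqrt{|\alpha_i|}\Big|\Big)\Big).$$

Derivatives of bounded monotone functions are integrable, so $M$ is integrable near zero. It is also definable, hence monotone near zero. Replacing it by a constant if it is bounded, we may assume that it is nonincreasing. Then $rM(r)\le\int_0^rM\to0$. From $1\le(\chi+r)M$ we get $1\le2\chi M$ for small $r$. This proves (6.1) with $\psi(r)=2\int_0^rM$.

Finally, $\int_0^rM$ is bounded by a constant times a sum of increments of monotone definable functions. In a polynomially bounded structure this sum is $O(r^\gamma)$, and we may take $\gamma<\frac12$. Then $M(r)\le Cr^{\gamma-1}$, which gives the last claim with $\theta=1-\gamma$. ∎

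The argument of Absil, Mahony and Andrews [1] now applies.

**Corollary 6.2.** *Let A1–A3 hold, and consider configurations with base points $u^{(k)}$ and residuals $v_k$. Suppose that, for some $m>0$ and all $k$,*
$$F(u^{(k)})-F(u^{(k+1)})\ge m\sqrt{v_k}\,\|u^{(k+1)}-u^{(k)}\|, \tag{6.3}$$
*and that $u^{(k+1)}=u^{(k)}$ whenever the left-hand side vanishes. Put $F^*=\lim_kF(u^{(k)})$ and $r_k=F(u^{(k)})-F^*$. Then, for large $k$,*
$$\sum_{j\ge k}\|u^{(j+1)}-u^{(j)}\|\le\psi(r_k)/m .$$

*Proof.* If $r_j=0$, the sequence is constant from index $j$ on. If $0<r_j<\bar r$, concavity, (6.3) and (6.1) give
$$\psi(r_j)-\psi(r_{j+1})\ge\psi'(r_j)(r_j-r_{j+1})\ge m\|u^{(j+1)}-u^{(j)}\|.$$
Summing over $j$ proves the claim. ∎

This corollary is not tied to the SQH method. For $R=0$ and $X=\mathbb R^n$, it applies to steps $u^{(k+1)}=u^{(k)}-t_kg_k$, with $t_k\ge0$ and $(g_k,\beta_k)\in\mathcal C_K(u^{(k)})$, that reduce $f$ by at least a fixed multiple of $t_k(\|g_k\|^2+\beta_k)$. These are the serious steps of nonconvex bundle methods with locality measure $\beta$. Their iterates thus have finite length on every definable Lipschitz function, provided the iterates and trial points are bounded.

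For piecewise smooth losses, the exponent $\theta=\frac12$ is available in two situations.

**Proposition 6.3.** *Let A1–A4 hold and let $\bar u\in X\cap K$. The estimate*
$$F(u)-F(\bar u)\le Cv\quad\text{for all configurations with $u$ near $\bar u$} \tag{6.4}$$
*holds in each of the following cases.*

*(a) There is $q>0$ such that $F(u)\ge F(\bar u)+q\|u-\bar u\|^2$ for all $u\in X$ near $\bar u$.*

*(b) We have $U_{ad}=\mathbb R^n$, $\varphi$ is piecewise smooth, and $f$ is replaced by $f-\langle z,\cdot\rangle$. Here $z$ lies outside a null set that depends only on the original $f$ and $\varphi$.*

*Proof.* If $f$ is differentiable at $y$, some piece has the same value and gradient at $y$. Indeed, for each direction some piece has the same value and the same derivative in that direction, and $\mathbb R^n$ is not a finite union of proper subspaces.

Suppose that (6.4) fails, and write $r=F(u)-F(\bar u)$. For every $t>0$ there is a configuration with $\|u-\bar u\|<t$ and $v<tr$. By definable choice and monotonicity, we obtain a definable curve of configurations, parametrized by $r\downarrow0$, with
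$$u(r)\to\bar u,\qquad v(r)=o(r).$$
For each $i$, one fixed piece $f^i$ has the value and gradient of $f$ at $y_i(r)$ for all small $r$. By Taylor's formula,
$$|f(u)-f^i(u)|\le C\beta_i,\qquad \|g_i-\nabla f^i(u)\|\le C\sqrt{\beta_i}. \tag{6.5}$$

Let $0<r'\le r$, $u=u(r)$ and $u'=u(r')$. Since $\beta_i$ is nonnegative, bounded and monotone, $\beta_i(r')\le2\beta_i(r)$ for small $r$. Applying (6.5) at both levels, we get
$$f(u)-f(u')\le\langle g_i(r),u-u'\rangle+C\|u-u'\|^2+C\beta_i(r).$$
We average with the weights $\lambda_i(r)$ and use $u'$ as a competitor in the definition of $V^S_\epsilon(u,g)$. This gives
$$r-r'\le C\big(v(r)+\|u(r)-u(r')\|^2\big). \tag{6.6}$$

*Case (a).* Here $\|u(r)-\bar u\|\le C\sqrt r$. Each coordinate of $\sqrt r\,\dot u(r)$ is definable and so has a limit in $[-\infty,\infty]$. By l'Hôpital's rule this limit is finite. Hence $\|u(r)-u((1-\delta)r)\|\le C\delta\sqrt r$ for $0<\delta\le\frac12$. Dividing (6.6) by $r$ and letting $r\downarrow0$ gives $\delta\le C\delta^2$, which is false for small $\delta$.

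*Case (b).* Put $s=\|u(r)-\bar u\|>0$. Letting $r'\downarrow0$ in (6.6) gives $r\le Cs^2$, so $v=o(s^2)$. We now restrict all functions to the subspace $X\cong\mathbb R^S$ and write $f^i$ for the pieces without the linear term.

The subdifferential of $\varphi$ at $w$ lies in the convex hull of the gradients of the pieces $\varphi^j$ that agree with $\varphi$ at $w$. Optimality of $w$, (5.4) and (6.5) therefore give convex weights $\nu_j$ with
$$z_S=\sum_i\lambda_i\nabla f^i(u)+\sum_j\nu_j\nabla\varphi^j(u)+o(s). \tag{6.7}$$
Pass to a sequence $r\downarrow0$ along which the set of indices $j$ is fixed, $(u-\bar u)/s\to e$, $(\lambda,\nu)\to(\bar\lambda,\bar\nu)$, and each $\lambda_i/s$ converges in $[0,\infty]$. Discard the indices with $\lambda_i=o(s)$ and transfer their weight to a remaining index. This preserves (6.7). Denote the sum of the two sums in (6.7) by $\Theta(u,\lambda,\nu)$.

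For the remaining indices, $\beta_i\le Cv/s=o(s)$. By (6.5), the values $f^i(u)$ differ from each other by $o(s)$. So do the values $\varphi^j(u)$, because $\|w-u\|=o(s)$. Consequently $\bar u$ belongs to the set $Y\subset X$ on which the $f^i$ coincide and the $\varphi^j$ coincide. Moreover, $e$ is orthogonal to the span $\mathcal N$ of all differences
$$\nabla f^i(\bar u)-\nabla f^{i'}(\bar u),\qquad \nabla\varphi^j(\bar u)-\nabla\varphi^{j'}(\bar u).$$

Let $H=\partial_u\Theta(\bar u,\bar\lambda,\bar\nu)$, a symmetric matrix. By (6.7), $z_S=\Theta(\bar u,\bar\lambda,\bar\nu)$, and
$$H(u-\bar u)+\big[\Theta(\bar u,\lambda,\nu)-\Theta(\bar u,\bar\lambda,\bar\nu)\big]=o(s).$$
The bracket lies in $\mathcal N$, so $He\in\mathcal N$.

For each of the finitely many choices of $S$ and of the pieces, fix in advance a decomposition of $Y$ into countably many $C^k$ manifolds, with $k$ large enough for Sard's theorem. The manifold through $\bar u$ has a tangent space $T\perp\mathcal N$. Restrict $\Theta$ to the product of this manifold with the affine space $\{\sum\lambda_i=\sum\nu_j=1\}$. At $(\bar u,\bar\lambda,\bar\nu)$, its derivative has range $HT+\mathcal N$, which is orthogonal to the unit vector $e$.

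Thus $z_S$ is a critical value of one of countably many maps that do not depend on $z$. By Sard's theorem, this confines $z$ to a null set. ∎

## 7. Convergence of the aSQH scheme

We first show that the augmentation weights stay bounded although the loss is nonsmooth. The lower bound on the nonzero entries is familiar from iterative hard thresholding [6].

**Lemma 7.1.** *Let A1–A2 hold and let the iterates of Algorithm 1 be bounded.*

1. *All iterates and all points at which cuts are used lie in one closed ball $K$.*
2. *After $j\ge1$ executions of Step 4 within one iteration, the value in Step 3 satisfies $v\le C/j$.*
3. *All weights are bounded by some $\bar\epsilon<\infty$.*
4. *If $c>0$, the nonzero entries of all trial points are uniformly bounded away from zero.*

*Proof.* The initial cuts are uniformly bounded, and $V^S_\epsilon(u,g)\le\varphi(u)+\|g\|^2/(2\underline\epsilon)$. Within an iteration, $\beta+V^S_\epsilon(u,g)$ is increased neither by Step 2 nor, by Lemma 5.2, by Step 4. Hence $v\le C$ and $\|d\|\le C$ in Step 4. This proves the first claim and shows that all vectors $g$ are bounded.

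It follows that $\tau\ge v/C$. By Lemma 5.2, each execution of Step 4 increases $1/v$ by at least a fixed amount. This proves the second claim.

If $c=0$, Step 2 never raises the weight, so let $c>0$. Comparing a trial point $w$ with $u$ in (5.2) gives $\frac\epsilon2\|d\|^2\le R(u)+C\|d\|$. Hence $\|d\|\le C/\sqrt\epsilon$, and all trial points lie in a ball on which $f$ and $\varphi$ are Lipschitz. If $w_i\neq0$, we compare $w$ with the point obtained by setting this entry to zero, and find
$$c\le C|w_i|+\tfrac\epsilon2\big(u_i^2-(w_i-u_i)^2\big). \tag{7.1}$$

For $u_i=0$ this gives $c\le C\|d\|$, which is impossible for large $\epsilon$. Thus $I(w)\subset I(u)$ for large $\epsilon$. If the inclusion is strict, then
$$J(w)-J(u)\le-c+C\|d\|\le-\eta\|d\|^2$$
once $\epsilon$ exceeds a constant $\epsilon^*$ independent of $k$. So Step 2 rejects only when $\epsilon\le\epsilon^*$, and we may take $\bar\epsilon=\max\{\hat\epsilon_0,\mu\epsilon^*\}$.

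Finally, (7.1) gives $c\le(C+\bar\epsilon|u_i|)|w_i|$, which proves the last claim. ∎

**Theorem 7.2.** *Let A1–A2 hold and let the iterates of Algorithm 1 be bounded, as is automatic if $J$ is coercive. If some iteration $k$ never reaches Step 5, then $u^{(k)}$ satisfies the maximum principle with weight $\bar\epsilon$. Otherwise the following statements hold.*

*(i) The values $J(u^{(k)})$ are nonincreasing, and $I(u^{(k)})$ equals a fixed set $S$ for all large $k$. Every accumulation point $\bar u$ has $I(\bar u)=S$ and satisfies the maximum principle with weight $\limsup_k\epsilon_k<\infty$.*

*(ii) Under A3,*
$$\sum_{k=0}^\infty\|u^{(k+1)}-u^{(k)}\|<\infty .$$
*The sequence converges to a point $\bar u$ that satisfies the maximum principle with weight $\liminf_k\epsilon_k$.*

*(iii) If the structure in A3 is polynomially bounded, there is $\gamma>0$ such that*
$$J(u^{(k)})-J(\bar u)=O(k^{-1-2\gamma}),\qquad \|u^{(k)}-\bar u\|=O(k^{-\gamma}).$$

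*(iv) Under A3–A4, both errors decay geometrically if $J$ grows quadratically at $\bar u$ on $U_{ad}$.*

*(v) Let A3–A4 hold, let $U_{ad}=\mathbb R^n$ and let $\varphi$ be piecewise smooth. For almost every $z\in\mathbb R^n$, both errors decay geometrically along every bounded infinite sequence generated for the loss $f-\langle z,\cdot\rangle$.*

*Proof.* We begin with a limit argument. Take a sequence of visits to Step 3 along which $u\to\bar u$, $v\to0$ and $\epsilon\to\epsilon_\infty$. Passing to a subsequence, let $g\to\bar g$. By Lemma 5.2, $w\to\bar u$ and $\beta\to0$.

The cuts taken at distance greater than $\delta$ from $u$ have total weight at most $2\beta/(\underline\epsilon\delta^2)$, and their gradients are bounded. Since $\partial^Cf$ is upper semicontinuous with closed convex values, $\bar g\in\partial^Cf(\bar u)$. For every $w'\in U_{ad}$, Step 1 gives
$$R(w')+\langle g,w'-w\rangle+\tfrac\epsilon2\|w'-u\|^2\ge R(w).$$
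Passing to the limit and using the lower semicontinuity of $R$, we obtain (4.2) with weight $\epsilon_\infty$.

If an iteration never reaches Step 5, Lemma 7.1 shows that Step 2 rejects only finitely often and that $v\to0$. The limit argument then applies with $u=\bar u=u^{(k)}$. From now on, suppose that every iteration ends.

(i) Put $d_k=u^{(k+1)}-u^{(k)}$. By the acceptance tests and Lemma 5.2,
$$J(u^{(k)})-J(u^{(k+1)})\ge\min\{\eta,\underline\epsilon/8\}\,\|d_k\|^2. \tag{7.2}$$
As $J$ is bounded below on bounded sets, $d_k\to0$. By the last claim of Lemma 7.1, $I(u^{(k)})$ is eventually a fixed set $S$, which is also the index set of every accumulation point. All later iterates are accepted in Step 3. Writing $v_k$ for the accepted value, we have
$$F(u^{(k)})-F(u^{(k+1)})\ge v_k/4. \tag{7.3}$$
Hence $v_k\to0$, and the limit argument proves (i).

(ii) Apply Section 6 with $X=X_S$, the ball $K$ and the weight $\bar\epsilon$. Let $\tilde v_k$ be the residual of the accepted pair for this weight. Then $\tilde v_k\le v_k$ and $v_k\ge\frac{\underline\epsilon}2\|d_k\|^2$, so (7.3) gives
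$$F(u^{(k)})-F(u^{(k+1)})\ge\tfrac14\sqrt{\underline\epsilon/2}\,\sqrt{\tilde v_k}\,\|d_k\| .$$
By (7.2), a vanishing decrease forces $d_k=0$. Corollary 6.2 now gives finite length. The limit argument, applied along a subsequence on which $\epsilon_k$ tends to its lower limit, gives the stated weight.

(iii) For large $k$, put $r_k=J(u^{(k)})-J(\bar u)=F(u^{(k)})-F(\bar u)$. We may assume $r_k>0$, since otherwise the sequence is eventually constant. By (6.1) and (7.3), $r_k-r_{k+1}\ge r_k^{2\theta}/C$. As in [5], this recursion gives the rate: convexity of $t\mapsto t^{1-2\theta}$ yields
$$r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)/C .$$
Thus $r_k=O(k^{-1/(2\theta-1)})$, and Corollary 6.2 gives $\|u^{(k)}-\bar u\|\le Cr_k^{1-\theta}$. Take $\gamma=(1-\theta)/(2\theta-1)$.

(iv), (v) Near $\bar u$ on $X_S$, the functions $J$ and $F$ differ by a constant. In both cases Proposition 6.3 gives $r_k\le C\tilde v_k\le Cv_k$ for large $k$. By (7.3), $r_k$ decays geometrically. By (7.2), $\|d_k\|\le C\sqrt{r_k}$, so $\|u^{(k)}-\bar u\|$ decays geometrically as well. ∎

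For the networks listed in Section 3 and either regularizer of [13] with a positive quadratic part, $J$ is coercive and A1–A4 hold. Finite length and convergence then follow from every starting point, with no further hypothesis. In particular, any finite number of mini-batch iterations may precede the scheme.

The rates count accepted iterates. By Lemma 7.1, an iterate accepted with $v_k>0$ needs at most $C/v_k$ averaging steps. We do not claim a linear rate in the number of sweeps. In this respect the local result of [12], which counts oracle calls, is stronger where its structural assumptions hold.

## Conclusion

The convergence theorem for the bSQH scheme was shown not to extend to ReLU networks. A variant that averages Hamiltonians after rejected steps was introduced, which keeps the explicit layerwise update. For definable Lipschitz networks with $L^0$-based regularization, its bounded full-batch sequences were proved to identify their support, to have finite length, and to converge to a solution of a nonsmooth maximum principle. Linear convergence was obtained for piecewise smooth networks under quadratic growth and for generic linear perturbations. An extension to mini-batches of fixed size and a numerical study remain open.
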